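# HNPO: Histogram Normalization Is Optimal When Normalization Only Rescales the Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with binary rewards usually divides the advantage by a function of the pass rate. Beta Normalization Policy Optimization (BNPO) adapts this function during training, assuming that pass rates follow a Beta distribution and that score norms are uncorrelated with advantages. We drop both assumptions and keep only the premise behind the variance comparison: normalization changes the length of the expected update, but not its direction. We consider softmax policies over whole responses on a fixed representation that determines the reward, and we require the premise for every bounded head. We prove that it holds exactly when training translates the distribution of log-odds. It then forces the variance of every normalizer to be an explicit function of the histogram of success counts and five scalars. This yields the optimal normalizer, which we call Histogram Normalization Policy Optimization (HNPO). We also determine what adaptivity is worth under the premise. With $m$ outputs per question, static GRPO is within a factor $O(\sqrt m)$ of the optimal efficiency whenever correct and wrong responses have comparable feature variance. This order is tight. On an explicit task with large $m$ and large dimension, online training with HNPO needs $\Omega(\sqrt m)$ times fewer questions than with any static normalizer or any adaptive Beta normalizer, for all step sizes chosen from past data.

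## 1 Introduction

Language models are often trained to reason by sampling a group of outputs for each question and comparing their binary rewards. REINFORCE with baseline (Kool et al., 2019) centers the rewards. Group relative policy optimization (GRPO) (Shao et al., 2024) also divides them by their standard deviation. Xiao et al. (2025) argue that such static rules are inadequate because the distribution of pass rates moves during training. Their method, BNPO, fits a Beta distribution to the pass rates and computes a normalizer from the fit.

This proposal raises two questions. First, why should the distribution of pass rates say anything about the noise in a high-dimensional gradient? BNPO supplies the link through an independence approximation, which its authors list as a limitation. Second, how much can an adaptive normalizer gain over the best static one?

We answer both questions by examining when normalization is purely a matter of variance. This is the case when all normalizers have the same expected direction, since otherwise they estimate different things. We call a task *aligned* if this holds for every bounded head placed on the model's representation of the responses. The definition assumes no family of distributions and no independence.

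Alignment is very restrictive, and this makes the problem exactly solvable. It forces training to translate the distribution of log-odds. Expanding the translation to second order shows that the gradient noise across questions is distributed like the log-odds plus or minus an independent exponential variable. Thus the idea behind BNPO is correct on aligned tasks: the pass rates determine the shape of the noise. The resulting normalizer, however, is not in general a Beta density.

Our contributions are the following:

- We characterize aligned tasks by the translation property and, under a moment condition, by an explicit Poisson structure (Theorem 1).
- For aligned tasks, we compute the exact variance of every normalizer and the optimal normalizer (Theorem 2). For arbitrary tasks with bounded features, we bound the error of the formula by the degree of misalignment (Theorem 3).
- For aligned tasks with comparable feature variances, we show that the worst-case gain from adaptivity is $\Theta(\sqrt m)$. The lower bound also holds for the number of training questions on an explicit high-dimensional task, and it applies to adaptive Beta normalizers (Theorems 4 and 5).

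## 2 Background

### 2.1 Policies and Pass Rates

Each question-response pair has a representation in a standard Borel space $\mathcal X=\mathcal X_0\sqcup\mathcal X_1$, and its reward is $r$ on $\mathcal X_r$. A question $q$ gives a probability measure $\pi=\pi(\cdot|q)$ on $\mathcal X$. A *task* is the law of this random measure. We write $\pi(u)=\int u\,d\pi$.

The pass rate is $p=\pi(\mathcal X_1)$, which we assume lies in $(0,1)$ almost surely. The log-odds $z$ are defined by $p=\sigma(z)$, where $\sigma(z)=1/(1+e^{-z})$. The accuracy is $J=\mathbb Ep$. Let $\pi_r$ be $\pi$ conditioned on $\mathcal X_r$, and let $\bar\pi_r=\mathbb E\pi_r$.

A *head* is a measurable function $\psi$ on $\mathcal X$, shared by all questions and bounded unless stated otherwise. It defines the policy $\pi^\psi(dx)\propto e^{\psi(x)}\pi(dx)$, with log-odds
$$z^\psi=z+\log\pi_1(e^\psi)-\log\pi_0(e^\psi).\tag{1}$$
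For a parametrized head $\psi_\theta$, which may be nonlinear in $\theta$, we call $\phi=\nabla_\theta\psi_\theta\in\mathbb R^d$ the *feature*. Writing $\pi$ for the current policy, the score is $\phi(x)-\pi(\phi)$, and the policy gradient is
$$\nabla J=\mathbb E\big[\sigma'(z)\,(\pi_1(\phi)-\pi_0(\phi))\big].$$

### 2.2 Policy Optimization

We draw $m\ge2$ independent outputs for a question. Suppose that $K$ of them are correct, and let $\hat p=K/m$. The normalized advantage of an output with reward $R$ is $(R-\hat p)/f(\hat p)$. Averaging advantage times score over the group gives
$$g_c=c_K(\hat\phi_1-\hat\phi_0),\qquad c_K=\frac{\hat p(1-\hat p)}{f(\hat p)},\tag{2}$$
where $\hat\phi_r$ is the mean feature of the outputs with reward $r$. The update is zero if $K\in\{0,m\}$.

A *normalizer* is therefore a nonzero vector $c\in[0,\infty)^{m-1}$. All sums over $k$ run from $1$ to $m-1$. Put $n_k=k(m-k)/m$. Up to scale:

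- REINFORCE with baseline is $c_k=n_k$.
- GRPO is $c_k=\sqrt{n_k}$.
- The Beta normalizer with parameters $\alpha,\beta>0$ is $c_k=(k/m)^{2-\alpha}(1-k/m)^{2-\beta}$.

Let $w_k(z)=\binom mk\sigma(z)^k(1-\sigma(z))^{m-k}$. The *histogram* of success counts is $P_k=\mathbb Ew_k(z)$. With $h_c=\sum_kc_kw_k$,
$$\mathbb Eg_c=\mathbb E\big[h_c(z)\,(\pi_1(\phi)-\pi_0(\phi))\big].\tag{3}$$

### 2.3 Poisson Tasks

Fix $\gamma\in(0,1)$, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Let $Z_\gamma=\sum_j\Gamma_j^{-1/\gamma}$ and $L_\gamma=\log(Z_\gamma/Z'_\gamma)$, where $Z'_\gamma$ is an independent copy. We use the following classical facts (Lamperti, 1958; Pitman and Yor, 1997; James, 2010).

**(F1)** If $Y_j\ge0$ are i.i.d., independent of $(\Gamma_j)$, and $0<\mathbb EY_1^\gamma<\infty$, then $\sum_j\Gamma_j^{-1/\gamma}Y_j\overset d=(\mathbb EY_1^\gamma)^{1/\gamma}Z_\gamma$.

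**(F2)** The density of $L_\gamma$ at $t$ is $\sin(\pi\gamma)/\big(2\pi(\cosh\gamma t+\cos\pi\gamma)\big)$. For $|\operatorname{Re}s|<\gamma$, we have $\mathbb Ee^{sL_\gamma}=\sin(\pi s)/(\gamma\sin(\pi s/\gamma))$. Also, $\mathbb E\sigma(\ell+L_\gamma)=\sigma(\gamma\ell)$ for real $\ell$.

**(F3)** $\mathbb E\sum_j(\Gamma_j^{-1/\gamma}/Z_\gamma)^2=1-\gamma$.

A *Poisson task* of index $\gamma$ has the form
$$\pi\propto e^\Delta\Lambda_1+\Lambda_0,\qquad\Lambda_r=\sum_j\Gamma_{r,j}^{-1/\gamma}M_{r,j}.\tag{4}$$
Here $\Delta$ is any real random variable, $(\Gamma_{r,j})_j$ are two Poisson processes as above, and $(M_{r,j})_j$ are i.i.d. random probability measures on $\mathcal X_r$. All these ingredients are independent.

Each $M_{r,j}$ can be read as a solution strategy. The strategies have Zipf-like weights, and $\Delta$ sets the difficulty of the question. Such measures are known to arise as limits of sums of many independent heavy-tailed terms (Ruelle, 1987; Davydov et al., 2008).

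## 3 Histogram Normalization Policy Optimization

In this section, we characterize the tasks on which normalization only rescales the gradient. We then derive the optimal normalizer for these tasks and compare it with existing methods.

**Alignment.** A task is *aligned at group size $m$* if, under every policy $\pi^\psi$, for every bounded vector-valued feature $\phi$ and every normalizer $c$, the vector $\mathbb Eg_c$ is a scalar multiple of $\nabla J$.

**Theorem 1.** *The following are equivalent.*

*(a) The task is aligned at some group size $m\ge3$.*

*(b) For every head $\psi$, there is a number $\ell(\psi)$ such that $z^\psi\overset d=z+\ell(\psi)$.*

*(c) The task is aligned at every group size.*

*Every Poisson task satisfies these conditions. If $\mathbb Ee^{\gamma|z|}<\infty$ for some $\gamma\in(0,1)$, they are also equivalent to:*

*(d) Adding an independent copy of $L_\gamma$ to $z$, while keeping $\pi_0$ and $\pi_1$, produces a Poisson task of index $\gamma$.*

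See Appendix A.2 for the proof. We call such tasks *aligned*. Condition (b) concerns only the distribution of log-odds, so individual questions may still improve or deteriorate by different amounts. The moment condition holds for every Beta distribution of pass rates.

**The variance identity.** Let $\phi$ be square integrable under $\bar\pi_0$ and $\bar\pi_1$. Put $\mu_r=\bar\pi_r(\phi)$ and
$$\delta=\mu_1-\mu_0,\qquad y_r=\pi_r(\phi)-\mu_r,\qquad T_r=\bar\pi_r(\|\phi-\mu_r\|^2),\qquad B_r=\mathbb E\|y_r\|^2.$$
Thus $T_r$ is the total feature variance among responses with reward $r$, and $B_r$ is the part due to differences between questions. Define
$$U_k^+=\frac1{k^2}\sum_{j=1}^{k-1}\Big(jP_j+\frac{j(j+1)}{m-j}P_{j+1}\Big).\tag{5}$$
Define $U_k^-$ by the same expression, with $k$ replaced by $m-k$ and each $P_i$ by $P_{m-i}$. Finally, set
$$V_k=P_k\Big(\|\delta\|^2+\frac{T_1}k+\frac{T_0}{m-k}\Big)+B_1U_k^++B_0U_k^-.\tag{6}$$

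**Theorem 2.** *Let the task be aligned, and let $\xi$ be an independent exponential variable of mean one. For every bounded measurable $h$,*
$$\mathbb E[\|y_1\|^2h(z)]=B_1\,\mathbb Eh(z+\xi),\qquad\mathbb E[\|y_0\|^2h(z)]=B_0\,\mathbb Eh(z-\xi).\tag{7}$$
*For every normalizer $c$, we have $\mathbb Eg_c=S(c)\,\delta$ and $\mathbb E\|g_c\|^2=N(c)$, where*
$$S(c)=\sum_kc_kP_k,\qquad N(c)=\sum_kc_k^2V_k.$$
*If $T_0,T_1>0$, the efficiency $\mathcal E(c)=S(c)^2/N(c)$ has maximum $\mathcal E^*=\sum_kP_k^2/V_k$. The maximizer is unique up to scale and equals*
$$c_k^*=P_k/V_k.\tag{8}$$

See Appendix A.3 for the proof.

**The setting of the normalizer.** A variance can be made arbitrarily small by rescaling, so normalizers must be compared at equal mean. When $g_c$ is rescaled to be unbiased for $\nabla J=\mathbb E[p(1-p)]\,\delta$, its total variance is
$$\big(\mathbb E[p(1-p)]\big)^2\big(1/\mathcal E(c)-\|\delta\|^2\big).$$
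Hence Eq. (8) gives the minimum variance among all normalizers. We call this rule HNPO. It depends only on the histogram and the five scalars $\|\delta\|^2,T_0,T_1,B_0,B_1$.

**The interpretation of the normalizer.** By Eq. (7), the noise across questions is a smoothed copy of the histogram, while the signal is the histogram itself. HNPO therefore favors counts at which the histogram is large relative to its smoothed copy. BNPO moves in the other direction, since its multiplier $1/f$ is smallest at the average pass rate.

**REINFORCE and variance normalization.** If $T_0=T_1$, $B_0=B_1=0$ and $\delta\to0$, then Eq. (8) becomes REINFORCE with baseline. If $B_0=B_1=0$, $\delta\ne0$ and $T_0,T_1\to0$, it becomes the Beta normalizer with $\alpha=\beta=2$. The histogram enters only through the terms with $B_r>0$.

**Approximate alignment.** For an arbitrary task, define its misalignment by
$$\nu=\sup_{\|\psi\|_\infty,\|u\|_\infty\le1}\mathbb E\big|\mathbb E[Y\mid z^\psi]-\mathbb EY\big|,\qquad Y=\pi_1^\psi(u)-\pi_0^\psi(u).$$
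The proof of Theorem 1 shows that $\nu=0$ for aligned tasks. Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Theorem 3.** *For every task, every scalar feature with $|\phi|\le1$, and every normalizer with $\max_kc_k\le1$,*
$$|\mathbb Eg_c-S(c)\delta|\le\nu,\qquad|\mathbb Eg_c^2-N(c)|\le C\sqrt{m\nu}.$$

**The Beta hypothesis.** Alignment also restricts the possible distributions of pass rates.

**Corollary 1.** *Let the task be aligned.*

*(i) If two heads both give Beta-distributed pass rates, the two distributions coincide. Thus a Beta distribution can occur at no more than one accuracy level.*

*(ii) If some feature has $B_0>0$, then $\mathbb P(p\le x)\ge C_0\,x^{1-B_0/T_0}$ for $0<x\le1/2$, where $C_0>0$ depends on the task and the feature. In particular, a $\mathrm{Beta}(a,b)$ distribution must have $a\le1-B_0/T_0$. Symmetrically, $B_1>0$ forces $b\le1-B_1/T_1$.*

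See Appendix A.4 for both proofs.

## 4 Related Work

The closest work is BNPO (Xiao et al., 2025), whose independence approximation comes from the analysis of baselines (Greensmith et al., 2004; Wu et al., 2018). Davis and Recht (2025) identify the objective implied by each static rule, and Eq. (3) is a form of their computation. The parametrization in Eq. (2) also appears in He et al. (2026).

Heckel et al. (2026) compare weightings in a population model of the dynamics, and Ge et al. (2026) explain GRPO through curvature. CurveRL (Sun et al., 2026) adapts weights to the distribution of pass rates through a chosen utility. Levi (2024) and Schaeffer et al. (2025) connect this distribution to power laws for pass@$k$. To our knowledge, earlier work neither derives the gradient noise from this distribution without an independence approximation nor gives matching bounds on the gain from adaptivity.

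Several of our tools come from probability. Deriving identities from invariance under a perturbation is the idea of stochastic stability (Aizenman and Contucci, 1998; Ghirlanda and Guerra, 1998), and Eq. (7) is an identity of this type. Ruzmaikina and Aizenman (2005) and Subag and Zeitouni (2015) characterize Poisson structures through related invariance properties. The fractional-moment argument for Theorem 1(d) is adapted from the theory of pseudo-isotropic measures (Eaton, 1981; Misiewicz, 1996).

Once $V_k$ is known, Eq. (8) is classical inverse-variance weighting. State-dependent optimal learning rules were studied for the perceptron by Kinouchi and Caticha (1992). Our training analysis uses the standard high-dimensional scaling of SGD (Ben Arous et al., 2022).

## 5 The Value of Adaptivity

We first bound the possible gain from adaptivity (Section 5.1). We then describe a task (Section 5.2) on which the bound is attained (Section 5.3).

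### 5.1 Upper Bound

**Theorem 4.** *Let the task be aligned, let $T_0,T_1>0$, and put $\chi=\max(T_0/T_1,T_1/T_0)$. For every $m\ge2$,*
$$\mathcal E^*\le C\chi\sqrt m\;\mathcal E(\mathrm{GRPO}).$$

See Appendix A.5 for the proof. The bound does not depend on the dimension or on the distribution of pass rates.

### 5.2 Settings

**Task.** Let $m\ge1600$, $\epsilon=m^{-1/2}$, $\gamma=1-\epsilon$ and $s^2=1+1/\gamma$. Fix $\theta^*\in\mathbb R^d$ with $\|\theta^*\|^2=6$. Take $\mathcal X_r=\{r\}\times\mathbb R^d$, and let $\phi$ be the second coordinate.

In Eq. (4), set $\Delta=-1$ and let each $M_{r,j}$ be a point mass. Its feature is drawn from $\mathcal N(\theta^*,I)$ for $r=1$ and from $\mathcal N(0,s^2I)$ for $r=0$. We use the unbounded linear head $\psi_\theta=\theta\cdot\phi$. Appendix A.6 shows that every resulting policy is again a Poisson task, with $\chi=s^2\le3$ and
$$z\overset d=\ell+L_\gamma,\qquad J=\sigma(\gamma\ell),\qquad\ell=2-\tfrac12\|\theta-\theta^*\|^2.$$

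**Training.** We start from $\theta_0=0$, where $J=\sigma(-\gamma)\approx0.27$. Each step draws a fresh question and sets
$$\theta_{t+1}=\theta_t+\eta_t\,g_{c^{(t)}}.$$
The step size and the normalizer may depend on the task and on all earlier steps, but not on the current group. A *static* method uses the same normalizer at every step.

**Metric.** Let $\tau$ be the number of questions used before $J$ first reaches $\sigma(\gamma)\approx0.73$.

### 5.3 Results

Besides HNPO, we consider the *window normalizer* $c_k=\mathbf 1\{|k/m-J|\le2/\sqrt m\}$, whose weights use only the current accuracy.

**Theorem 5.** *Fix $m\ge1600$ and consider the task of Section 5.2.*

*(i) If $d\ge m$, then for every normalizer $c$ there is a parameter $\theta$ at which $\mathcal E^*\ge\sqrt m\,\mathcal E(c)/C$.*

*(ii) HNPO and the window normalizer, each with step size $\|\delta\|^2S(c)/N(c)$, satisfy $\mathbb P(\tau\le Cd/m)\to1$ as $d\to\infty$.*

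*(iii) Every static normalizer, with any step sizes, satisfies $\mathbb P\big(\tau\le d/(C\sqrt m)\big)\to0$ as $d\to\infty$. The same holds for every adaptive choice of Beta normalizers with $\alpha_t,\beta_t>0$ and any step sizes. The convergence is uniform over all these methods.*

See Appendix A.6 for the proof. Part (i) shows that the order in Theorem 4 cannot be improved by replacing GRPO with any other static rule. Parts (ii) and (iii) turn this into a separation in training cost. In part (iii), the static normalizer may be tuned with full knowledge of the task.

The mechanism is as follows. Most pass rates lie in a peak of width $m^{-1/2}$, while a constant share of the noise comes from the few questions outside it. A good normalizer must isolate the peak and follow it as it moves. A static normalizer cannot follow it, and a Beta normalizer cannot be narrow enough.

## 6 Conclusion

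We studied reward normalization under the premise that it only rescales the policy gradient for every head on a fixed representation. Under this premise, training translates the distribution of log-odds, and the histogram of success counts determines the optimal normalizer up to five scalars. When the two feature variances are comparable, adapting to the histogram is worth a factor of order $\sqrt m$ in the worst case. GRPO attains the best possible order among static rules, and on our explicit task no Beta normalizer realizes the gain.

## Limitations

Alignment is a strong condition, and we do not claim that language models satisfy it. O'Brien et al. (2026) observe a gradient direction shared across prompts early in training, but find that differently weighted objectives diverge later. Theorem 3 is informative only when the misalignment is small. Our policies are normalized over whole responses, and we do not treat token-level parametrizations or non-binary rewards.

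The results use the population histogram and the population values of the five scalars. We do not analyze their estimation, and we report no experiments. The constants in Theorems 4 and 5 are large, so the separation is asymptotic in $m$. Theorem 5 concerns plain SGD with one question per step, and it does not cover clipping or momentum.

## A Appendix

### A.1 Algorithm

One step of HNPO takes the current histogram and the five scalars as input.

1. Compute $U_k^\pm$ by Eq. (5) and $V_k$ by Eq. (6).
2. Set $c_k=P_k/V_k$.
3. Sample a question and $m$ outputs, and count the successes $K$.
4. If $0<K<m$, update $\theta\leftarrow\theta+\eta\,c_K(\hat\phi_1-\hat\phi_0)$.

### A.2 Proof of Theorem 1

Clearly (c) implies (a).

#### 1. Alignment Implies Translation

Assume (a). Fix a head $\psi$ and a bounded scalar function $u$, and let $Y=\pi_1^\psi(u)-\pi_0^\psi(u)$. The head $\psi+t\mathbf 1_{\mathcal X_1}$ has log-odds $z^\psi+t$ and the same conditional policies as $\psi$. For the feature $(\mathbf 1_{\mathcal X_1},u)$, its policy gradient is
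$$G(t)=(G_0(t),G_1(t))=\mathbb E\big[\sigma'(z^\psi+t)\,(1,Y)\big].$$

The normalizer $c_k=k(k-1)(m-k)$ has $h_c=m(m-1)(m-2)\,\sigma\sigma'$. Since $2\sigma\sigma'=\sigma'-\sigma''$, Eq. (3) shows that its expected update is a positive multiple of $G(t)-G'(t)$. By alignment, $G'(t)$ is a multiple of $G(t)$ for every $t$. As $G_0>0$, the ratio $G_1/G_0$ is a constant $\lambda$. Thus
$$\mathbb E\big[(Y-\lambda)\,\sigma'(z^\psi+t)\big]=0\quad\text{for all }t.$$
The Fourier transform of $\sigma'$ is $\pi\omega/\sinh(\pi\omega)$, which has no real zeros. Therefore $\mathbb E[(Y-\lambda)e^{i\omega z^\psi}]=0$ for all $\omega$, which means
$$\mathbb E[Y\mid z^\psi]=\mathbb EY.\tag{9}$$

Now take $\psi=su$, and write $Y_s$ for the corresponding $Y$. By Eq. (1), $\partial_sz^{su}=Y_s$. So Eq. (9) gives
$$\partial_s\mathbb Ee^{i\omega z^{su}}=i\omega\,(\mathbb EY_s)\,\mathbb Ee^{i\omega z^{su}}.$$
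Solving this equation on $[0,1]$ gives (b), with $\ell(u)=\int_0^1\mathbb EY_s\,ds$.

#### 2. Translation Implies Alignment

Assume (b). Since $z^\psi-z$ is bounded, integrating the difference of the two distribution functions gives $\ell(\psi)=\mathbb E[z^\psi-z]$. Hence
$$\ell(\psi)=\ell_1(\psi)-\ell_0(\psi),\qquad\ell_r(\psi)=\mathbb E\log\pi_r(e^\psi).\tag{10}$$
Let $H$ be an antiderivative of $h_c$. It is bounded, because $\int w_k(z)\,dz=1/n_k$. Differentiating $\mathbb EH(z^{\psi+su})=\mathbb EH(z+\ell(\psi+su))$ at $s=0$ gives
$$\mathbb E[h_c(z^\psi)Y]=\mathbb Eh_c(z^\psi)\cdot\mathbb EY.$$
The same holds with $\sigma'$ in place of $h_c$. Applying this to each coordinate of $\phi$ shows that $\mathbb Eg_c$ and $\nabla J$ are positive multiples of one vector. This proves (c).

#### 3. The Log-Odds Distributions Determine the Task

Let $u,v$ be bounded, and let $s,t$ be small. Take $e^\psi=1+su$ on $\mathcal X_1$ and $e^\psi=1+tv$ on $\mathcal X_0$. The binomial series gives
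$$\mathbb Ee^{i\omega z^\psi}=\sum_{j,l\ge0}\binom{i\omega}j\binom{-i\omega}l s^jt^l\;\mathbb E\big[e^{i\omega z}\pi_1(u)^j\pi_0(v)^l\big].\tag{11}$$
The binomial coefficients are nonzero for real $\omega\ne0$. So the laws of all $z^\psi$ determine the expectations on the right, also at $\omega=0$ by continuity.

Since $\pi_1(u)$ and $\pi_0(v)$ are bounded, this determines the joint law of $(z,\pi_1(u),\pi_0(v))$. By linearity in $u,v$ and the Cramér–Wold theorem, it determines the task.

#### 4. Poisson Structure

By (F1), a Poisson task has log-odds under $\psi$ distributed as
$$\Delta+L_\gamma+\tfrac1\gamma\log\mathbb E\big[M_{1,1}(e^\psi)^\gamma\big]-\tfrac1\gamma\log\mathbb E\big[M_{0,1}(e^\psi)^\gamma\big].\tag{12}$$
It therefore satisfies (b). If (d) holds, then $z^\psi+L_\gamma$ is distributed as a translate of $z+L_\gamma$. The characteristic function of $L_\gamma$ has no zeros by (F2), so (b) follows.

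Conversely, assume (b) and the moment condition. Give $M_{1,1}$ the law of $\pi_1$ under the probability measure proportional to $e^{\gamma z}d\mathbb P$. Give $M_{0,1}$ the law of $\pi_0$ under the one proportional to $e^{-\gamma z}d\mathbb P$. Applying (b) and Eq. (10) to the heads $\psi\mathbf 1_{\mathcal X_r}$ gives
$$\mathbb E\big[M_{r,1}(e^\psi)^\gamma\big]=e^{\gamma\ell_r(\psi)}.$$
Take $\Delta\overset d=z$. Then Eq. (12) has the law of $z+\ell(\psi)+L_\gamma$, which is the law of $z^\psi+L_\gamma$. By Step 3, this Poisson task equals the task in (d). ∎

### A.3 Proof of Theorem 2

#### 1. Second-Order Expansion

Let $u,v$ be bounded with $\bar\pi_1(u)=\bar\pi_0(v)=0$, and put $X=\pi_1(u)$ and $Y=\pi_0(v)$. Let $\varphi(\omega)=\mathbb Ee^{i\omega z}$. The left side of Eq. (11) equals $\varphi(\omega)e^{i\omega\ell(\psi)}$. By Eq. (10),
$$\ell(\psi)=-\tfrac12s^2\,\mathbb EX^2+\tfrac12t^2\,\mathbb EY^2+O(|s|^3+|t|^3).$$
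Comparing the coefficients of $s$, $t$ and $st$ gives
$$\mathbb E[Xe^{i\omega z}]=\mathbb E[Ye^{i\omega z}]=\mathbb E[XYe^{i\omega z}]=0.$$
Comparing those of $s^2$ and $t^2$ gives
$$\mathbb E[X^2e^{i\omega z}]=\mathbb EX^2\,\frac{\varphi(\omega)}{1-i\omega},\qquad\mathbb E[Y^2e^{i\omega z}]=\mathbb EY^2\,\frac{\varphi(\omega)}{1+i\omega}.$$
The two fractions are the characteristic functions of $z+\xi$ and $z-\xi$.

The map $u\mapsto\pi_r(u)$ is a contraction from $L^j(\bar\pi_r)$ to $L^j(\mathbb P)$ for $j=1,2$. So the linear identities extend to integrable functions, and the quadratic ones extend to square-integrable functions. Summing over coordinates proves Eq. (7), together with
$$\mathbb E[y_r\mid z]=0,\qquad\mathbb E[y_1\cdot y_0\mid z]=0,\qquad\mathbb E[t_r\mid z]=T_r,\tag{13}$$
where $t_r=\pi_r(\|\phi-\mu_r\|^2)$.

#### 2. Variance Expression

Eqs. (3) and (13) give $\mathbb Eg_c=S(c)\delta$. Given $q$ and $K=k$, the correct and wrong outputs are independent samples of sizes $k$ and $m-k$ from $\pi_1$ and $\pi_0$. Hence
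$$\mathbb E\big[\|\hat\phi_1-\hat\phi_0\|^2\mid q,K=k\big]=\|\delta+y_1-y_0\|^2+\frac{t_1-\|y_1\|^2}k+\frac{t_0-\|y_0\|^2}{m-k}.\tag{14}$$
Put $w_k^\pm(z)=\mathbb E_\xi w_k(z\pm\xi)$ and $P_k^\pm=\mathbb Ew_k^\pm(z)$. Multiply Eq. (14) by $w_k(z)$ and take expectations, using Eqs. (7) and (13). The result is Eq. (6), provided that
$$U_k^+=\tfrac{k-1}kP_k^+,\qquad U_k^-=\tfrac{m-k-1}{m-k}P_k^-.\tag{15}$$

#### 3. Histogram Form

The first identity in Eq. (15) is trivial for $k=1$. For $k\ge2$, the substitution $x=\sigma(z+\xi)$ gives
$$w_k^+(z)=\frac p{1-p}\binom mk\int_p^1x^{k-2}(1-x)^{m-k}dx=\frac m{k(k-1)}\,\frac p{1-p}\,\mathbb P\big(\mathrm{Bin}(m-1,p)\le k-2\big).$$
Since $m\binom{m-1}{j-1}=j\binom mj$, this equals $\frac1{k(k-1)}\sum_{j=1}^{k-1}jw_j/(1-p)$. Moreover, $w_j/(1-p)=w_j+\frac{j+1}{m-j}w_{j+1}$. Taking expectations proves the first identity. The second follows by exchanging the two rewards.

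#### 4. Optimal Normalizer

The last two terms of Eq. (14) are nonnegative. Dropping them gives the first bound below, and Eq. (6) gives the second:
$$V_k\ge P_k\|\delta\|^2+B_1P_k^++B_0P_k^-,\qquad V_k\ge\min(T_0,T_1)\,P_k/n_k.\tag{16}$$
In particular, $V_k>0$ if $T_0,T_1>0$. By Cauchy–Schwarz, $S(c)^2\le N(c)\sum_kP_k^2/V_k$, with equality exactly when $c\propto c^*$. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

#### 1. Approximate Identities

The bound on the mean follows from Eq. (3) and $|h_c|\le1$.

For the second moment, let $u=(\phi-\mu_1)\mathbf 1_{\mathcal X_1}/2$ and $v=(\phi-\mu_0)\mathbf 1_{\mathcal X_0}/2$. Put $X=\pi_1(u)$, $Y=\pi_0(v)$ and $Q=\pi_1(u^2)$. Under the head $su$ with $0<s\le1$, the variable $Y$ is unchanged, and uniformly
$$z_s:=z^{su}=z+sX+O(s^2),\qquad X_s:=\pi_1^{su}(u)=X+s(Q-X^2)+O(s^2).$$
Let $f$ and its first two derivatives be bounded by $F$, and abbreviate $f=f(z)$. Since $\mathbb EX=\mathbb EY=0$,
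$$\operatorname{Cov}(X_s,f(z_s))=\operatorname{Cov}(X,f)+s\big\{\operatorname{Cov}(Q,f)+\mathbb EX^2\,\mathbb Ef-\mathbb E[X^2(f-f')]\big\}+O(s^2F),$$
$$\operatorname{Cov}(Y,f(z_s))=\operatorname{Cov}(Y,f)+s\,\mathbb E[XYf']+O(s^2F).$$
By the definition of $\nu$, every covariance displayed is at most $\nu F$ in absolute value. Choose $s=\sqrt{\nu/2}\le1$, or let $s\to0$ if $\nu=0$. This gives
$$\big|\mathbb E[X^2(f-f')]-\mathbb EX^2\,\mathbb Ef\big|+\big|\mathbb E[XYf']\big|\le CF\sqrt\nu.\tag{17}$$

Let $h$ be a combination of $w_1,\dots,w_{m-1}$ with coefficients in $[0,1]$. Then $|h|\le1$ and $\int h\le\sum_k1/n_k\le4\sqrt m$. Since $w_k'=(k-mp)w_k$, we also have $|h'|\le\sqrt m$.

Apply Eq. (17) first to $f=\mathbb E_\xi h(\cdot+\xi)$, which satisfies $f-f'=h$, and then to $f(z)=\int_{-\infty}^zh$. In both cases $F\le C\sqrt m$. Together with the symmetric argument for $Y^2$, this shows that the quadratic identities in Eqs. (7) and (13) hold against $h$ up to $C\sqrt{m\nu}$. The linear identities hold up to $C\nu$ by definition.

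Now multiply Eq. (14) by $c_k^2w_k(z)$ and sum over $k$. This leaves a bounded number of terms of these types, and Theorem 3 follows. ∎

#### 2. Beta Distributions

The log-odds of a $\mathrm{Beta}(a,b)$ variable have density proportional to $e^{az}/(1+e^z)^{a+b}$. The numbers $a$ and $b$ are its two exponential tail rates, which translation does not change. Theorem 1(b) therefore gives part (i).

For part (ii), let $\kappa=B_0/T_0$, $F(t)=\mathbb P(z\le t)$ and
$$G(t)=\mathbb P(z-\xi\le t)=e^t\int_t^\infty e^{-x}F(x)\,dx.$$
Since $\|y_0\|^2\le t_0$, Eqs. (7) and (13) give $\kappa G\le F$. Hence $G'=G-F\le(1-\kappa)G$ almost everywhere. For $t\le0$, it follows that
$$F(t)\ge\kappa G(t)\ge\kappa G(0)e^{(1-\kappa)t},$$
where $G(0)>0$. Taking $t=\log(x/(1-x))$ proves the tail bound. A $\mathrm{Beta}(a,b)$ variable has $\mathbb P(p\le x)\asymp x^a$, so $a\le1-\kappa$. The statement about $b$ is symmetric. ∎

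### A.5 Proof of Theorem 4

Take $c_k=\sqrt{n_k}$, and write $S=S(c)$ and $N=N(c)$. We must show that $\mathcal E^*N\le C\chi\sqrt m\,S^2$.

#### 1. Binomial Estimates

Fix $p$, let $K\sim\mathrm{Bin}(m,p)$, and put $v=mp(1-p)$ and $\bar v=\min(v,\sqrt v)$. We claim that
$$\mathbb E\sqrt{n_K}\ge\bar v/7,\qquad\mathbb E\big[(1+|K-mp|+\sqrt v)\mathbf 1_{0<K<m}\big]\le10\bar v.\tag{18}$$
By symmetry, assume $p\le1/2$, so that $mp\le2v$.

We have $\mathbb En_K=(m-1)p(1-p)\ge v/2$ and $\mathbb En_K^2\le\mathbb EK^2\le6\max(v,v^2)$. Hölder's inequality gives
$$\mathbb E\sqrt{n_K}\ge(\mathbb En_K)^{3/2}(\mathbb En_K^2)^{-1/2}\ge\bar v/\sqrt{48}.$$
If $v\ge1$, the second expectation in Eq. (18) is at most $3\sqrt v$. If $v\le1$, its integrand is at most $5K$, so it is at most $10v$. This proves the claim. In particular, averaging over questions gives $\mathbb E\bar v\le7S$.

#### 2. Bound on the Optimal Efficiency

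Let $\rho=(1+|k-mp|+\sqrt v)^{-1}$. We have $(\log w_k)'=k-m\sigma$, and $\sigma(z+t)-\sigma(z)\le e\,t\,\sigma'(z)$ for $0\le t\le1$. So for $0\le t\le\rho$,
$$e^{-t}w_k(z+t)\ge w_k(z)\exp\big(-t-t|k-mp|-\tfrac e2vt^2\big)\ge e^{-e/2}w_k(z)\ge w_k(z)/4.$$
Integrating gives $w_k^+\ge\rho w_k/4$. By Eq. (16), Cauchy–Schwarz and Eq. (18),
$$B_1\mathcal E^*\le\sum_k\frac{P_k^2}{P_k^+}\le\mathbb E\sum_k\frac{w_k^2}{w_k^+}\le40\,\mathbb E\bar v\le280S.\tag{19}$$
The same bound holds for $B_0\mathcal E^*$.

#### 3. Bound on the Noise of GRPO

Let $u(z)=\sum_kn_k\frac{k-1}kw_k(z)=\mathbb E[(K-1)_+(m-K)\mid z]/m$. By Eq. (15), $\sum_kn_kU_k^+=\mathbb Eu(z+\xi)$. We have
$$u(z)\le mp(1-p)\le me^{-|z|},\qquad u(z)\le\mathbb E[K(K-1)\mid z]\le m^2e^{2z}.$$
The first bound implies $u(z)\le me^{-|z|/2}$, and hence $\mathbb E_\xi u(z+\xi)\le2me^{-|z|/2}$. For $z\ge0$, it also gives $\mathbb E_\xi u(z+\xi)\le me^{-z}$.

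For $t\le0$, the geometric mean of the two bounds gives $u(t)\le m^{3/2}e^{3t/2}$. So for $z\le0$,
$$\mathbb E_\xi u(z+\xi)\le e^z\int_{\mathbb R}e^{-t}u(t)\,dt\le3m^{3/2}e^z.$$
Since $me^{-|z|}\le4v$, these estimates combine to $\mathbb E_\xi u(z+\xi)\le12\sqrt m\,\bar v$. By this bound and its mirror image,
$$\sum_kn_kU_k^\pm\le84\sqrt m\,S.\tag{20}$$

#### 4. Combining the Terms

Let $M=\sum_kP_k$ and $Q=\sum_kn_kP_k$. Since $1/2\le n_k\le m/4$, we have $MQ\le\sqrt m\,S^2$. By Eqs. (6) and (20),
$$N\le\|\delta\|^2Q+\max(T_0,T_1)M+84(B_0+B_1)\sqrt m\,S.$$
Eq. (16) gives $\|\delta\|^2\mathcal E^*\le M$ and $\min(T_0,T_1)\,\mathcal E^*\le Q$. Together with Eq. (19),
$$\mathcal E^*N\le(1+\chi)MQ+C\sqrt m\,S^2\le C\chi\sqrt m\,S^2.\qquad∎$$

### A.6 Proof of Theorem 5

#### 1. The Policy at Parameter θ

Let $\mathcal N_r$ be the Gaussian law of the features with reward $r$. The pairs of weight and feature in $\Lambda_r$ form a Poisson process with intensity $\gamma y^{-1-\gamma}dy\,\mathcal N_r(d\phi)$. Multiplying each weight by $e^{\theta\cdot\phi}$ changes this intensity to
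$$\gamma y^{-1-\gamma}dy\;e^{\gamma\theta\cdot\phi}\mathcal N_r(d\phi).$$
So the new policy is again a Poisson task. Its features are independent of its weights, with laws $\mathcal N(\theta^*+\gamma\theta,I)$ and $\mathcal N((1+\gamma)\theta,s^2I)$. Its offset is
$$\ell=-1+\tfrac1\gamma\log\frac{\mathcal N_1(e^{\gamma\theta\cdot\phi})}{\mathcal N_0(e^{\gamma\theta\cdot\phi})}=-1+\theta\cdot\theta^*-\tfrac12\|\theta\|^2=2-\tfrac D2,\qquad D=\|\theta-\theta^*\|^2.$$
Thus $z\overset d=\ell+L$ with $L=L_\gamma$, and $J=\sigma(\gamma\ell)$ by (F2). Training starts at $D=6$, and $\tau$ is the first time that $D\le2$.

We have $\delta=\theta^*-\theta$, $T_1=d$ and $T_0=s^2d$. By (F3), $B_r=\epsilon T_r$. Hence $V_k=P_kD+d\,v_k$, where
$$v_k=P_k\Big(\frac1k+\frac{s^2}{m-k}\Big)+\epsilon(U_k^++s^2U_k^-)$$
depends only on $m$ and $\ell$, and is smooth in $\ell$. Define $\mathcal R_\ell(c)=S(c)^2/\sum_kc_k^2v_k$, so that $\mathcal E(c)\le\mathcal R_\ell(c)/d$.

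#### 2. A Noise Floor

By (F2), $\mathbb Ee^{|L|/2}\le2/(\gamma\sin(\pi/(2\gamma)))\le3$. For $|\ell|\le2$, this gives $\mathbb Ee^{|z|/2}\le3e$, and $\mathbb Ee^{-|z|}\ge(3e)^{-2}$ by Jensen's inequality.

We have $e^{-|t|}\ge\sigma'(t)$ and $\int w_k\sigma'=1/(m+1)$. So Eq. (16) gives, for $|\ell|\le2$,
$$v_k\ge\epsilon(P_k^++P_k^-)=\epsilon\,\mathbb E\int w_k(t)e^{-|t-z|}dt\ge\frac{\epsilon\,\mathbb Ee^{-|z|}}{m+1}\ge\frac\epsilon{Cm}.\tag{21}$$

#### 3. Static Normalizers

Jensen's inequality gives $h_c^2\le\sum_kc_k^2w_k$, so $\int h_c^2\sigma'\le\|c\|^2/m$. We have $S(c)=\mathbb Eh_c(\ell+L)$ and $\sigma'(\ell)\le e^{|L|}\sigma'(\ell+L)$. By Minkowski's integral inequality,
$$\Big(\int S(c)^2\sigma'(\ell)\,d\ell\Big)^{1/2}\le\mathbb Ee^{|L|/2}\Big(\int h_c^2\sigma'\Big)^{1/2}\le\frac{3\|c\|}{\sqrt m}.$$
Since $\sigma'\ge1/6$ on $[-1,1]$, Eq. (21) yields
$$\int_{-1}^1\mathcal R_\ell(c)\,d\ell\le C\sqrt m\quad\text{for every }c.\tag{22}$$

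#### 4. Beta Normalizers

Write $c_k=x^2(1-x)^2\cdot x^{-\alpha}(1-x)^{-\beta}$ with $x=k/m$. The last factor is convex, so it does not decrease in at least one direction from $k$. Within $\min(k,m-k)/2$ steps in that direction, the factor $x^2(1-x)^2$ falls by at most a factor of four.

Thus at least $n_k/2$ coordinates of $c$ are at least $c_k/4$, which gives $c_k^2\le32\|c\|^2/n_k$. Moreover,
$$\mathbb E\big[n_K^{-1}\mathbf 1_{0<K<m}\mid q\big]\le\mathbb E\Big[\frac2{K+1}+\frac2{m-K+1}\,\Big|\,q\Big]\le\frac2{mp(1-p)}\le\frac{8e^{|z|}}m.$$
By conditional Jensen, $S(c)\le C\|c\|\,m^{-1/2}\,\mathbb Ee^{|z|/2}$. With Eq. (21), we obtain
$$\mathcal R_\ell(c)\le C\sqrt m\quad\text{for every Beta normalizer and }|\ell|\le1.\tag{23}$$

#### 5. The Window Normalizer

Let $|\ell|\le2$ and $d\ge m$. By (F2), the density of $L$ is at least $1/(6\pi\epsilon)$ on $[-\epsilon,\epsilon]$, so $\mathbb P(|L|\le\epsilon)\ge1/10$. On this event,
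$$|p-J|=|\sigma(\ell+L)-\sigma(\gamma\ell)|\le3\epsilon/4.$$
By Chebyshev's inequality, $|\hat p-p|\le\epsilon$ with conditional probability at least $3/4$. Hence $S(c)\ge3/40$.

The window contains at most $5\sqrt m$ counts. Since $m\ge1600$, each of them has $n_k\ge m/20$. The variables $z\pm\xi$ have densities bounded by one, so $P_k^\pm\le\int w_k=1/n_k$. Therefore
$$\sum_kc_k^2v_k\le\frac Cm+\frac{C\epsilon\sqrt m}m\le\frac Cm.$$
It follows that $N(c)\le8+Cd/m\le Cd/m$, and so
$$\mathcal E^*\ge\mathcal E(\text{window})\ge\frac m{Cd}.\tag{24}$$
Eqs. (22) and (24) prove part (i).

#### 6. One Training Step

Let $x=\theta-\theta^*$. Condition on the weights and on which responses are drawn. By Step 1,
$$\hat\phi_1-\hat\phi_0=-x+\sqrt W\zeta,$$
where $\zeta\sim\mathcal N(0,I_d)$ is independent of $(K,W)$. Here $W$ is the sum of the squared empirical frequencies of the correct responses, plus $s^2$ times the same sum for the wrong responses. Thus $1/m\le W\le4$. Comparing second moments with Theorem 2 gives $\mathbb E[W\mathbf 1_{K=k}]=v_k$.

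Put $u_k=d\eta c_k$ and $\lambda=u_K/d$. When $K\in\{0,m\}$, set $\lambda=0$ and $W=1$. The next value of $D$ is
$$D'(\lambda)=D+2\lambda(\sqrt W\,x\cdot\zeta-D)+\lambda^2\|\sqrt W\zeta-x\|^2.\tag{25}$$
If $D\le8$, $H\ge1$ and $\max_k|u_k|\le H$, then
$$\mathbb E[D'-D]=\frac1d\sum_k\Big(u_k^2\big(v_k+\tfrac{P_kD}d\big)-2Du_kP_k\Big),\qquad\mathbb E(D'-D)^2\le\frac{CH^4}{d^2}.\tag{26}$$
From here on, constants in $O(\cdot)$ may depend on $m$, but not on $d$ or on the method.

#### 7. Upper Bound on the Training Time

Stop the process when $D$ leaves $(2,8)$. For the two methods in part (ii), Eqs. (24) and (26) give the drift
$$\mathbb E[D'-D]=-D^2\mathcal E(c)\le-\frac m{C_1d}$$
for an absolute constant $C_1$.

For the window normalizer, $u_k\le8/\min_jv_j$. For HNPO, $S=N$ and $u_k\le8/v_k$. By Eq. (21), both are $O(1)$. Over $n=\lceil6C_1d/m\rceil$ steps, the martingale part of $D$ therefore has variance $O(1/d)$. By Doob's inequality, it stays in $[-1,1]$ with probability $1-O(1/d)$.

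On this event, $D\le7$ up to the stopping time. If the process had not stopped by time $n$, we would have $D\le7-6<2$, a contradiction. So $\tau\le n$, which proves part (ii).

#### 8. Lower Bound on the Training Time

**The potential.** For a static normalizer $c$, let $\mathcal R(D)=\mathcal R_{2-D/2}(c)$. For Beta normalizers, let $\mathcal R(D)$ be the constant in Eq. (23). Fix a smooth function $\omega:\mathbb R\to[0,1]$ that is supported in $(2,6)$ and equals one on $[3,5]$. Define a nondecreasing potential by
$$\Psi'(D)=\frac{\omega(D)}{1+\mathcal R(D)}.$$
By smoothness in $\ell$ and Eq. (21), $\|\Psi''\|_\infty=O(1)$ uniformly in $c$. Cauchy–Schwarz and Eq. (22) or (23) give
$$\frac1{C\sqrt m}\le\Theta:=\Psi(6)-\Psi(2)\le4.$$

We show that, for large $d$, each step before $\tau$ admits a random variable $X\le\Psi(D')-\Psi(D)$ such that, conditionally on the past,
$$\mathbb EX\ge-37/d,\qquad\mathbb EX^2=O(d^{-3/2}).\tag{27}$$

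Let $\mathcal G$ be the event that $|x\cdot\zeta|\le d^{1/16}\|x\|$ and $\|\zeta\|^2\ge d/2$. Then $\mathbb P(\mathcal G^c)=O(d^{-2})$. On $\mathcal G$, the vector $y=\sqrt W\zeta$ has $\|y\|^2\ge d/(2m)$, and the cosine of its angle with $x$ is $o(1)$.

**The case $D\ge7$.** On $\mathcal G$, for every $\lambda$ and large $d$,
$$D'=\|(1-\lambda)x+\lambda y\|^2\ge(1-o(1))\big((1-\lambda)^2D+\lambda^2\|y\|^2\big)\ge\frac{1-o(1)}{1/D+1/\|y\|^2}\ge6.$$
So $\Psi(D')=\Psi(D)$ on $\mathcal G$, and $X=-4\cdot\mathbf 1_{\mathcal G^c}$ satisfies Eq. (27).

**The case $2<D<7$.** Let $H=d^{1/8}$. On $\mathcal G$, the convex quadratic in Eq. (25) has its minimizer at
$$\lambda=\frac{D-x\cdot y}{\|y-x\|^2}=O(d^{-15/16}),$$
which lies in $[-H/d,H/d]$ for large $d$. Truncate each $u_k$ to $\tilde u_k\in[-H,H]$, and let $\tilde D$ be the resulting value of Eq. (25). Then $\tilde D\le D'$ on $\mathcal G$. We may therefore take
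$$X=\Psi(\tilde D)-\Psi(D)-4\cdot\mathbf 1_{\mathcal G^c}.$$
By Eq. (26) and Taylor's theorem, $\mathbb EX^2=O(d^{-3/2})$ and
$$\mathbb EX\ge\frac{\Psi'(D)}d\sum_k\big(\tilde u_k^2v_k-2D\tilde u_kP_k\big)-O(d^{-3/2}).$$
Only $D\in(2,6)$ matters for the first term, since $\Psi'$ vanishes elsewhere. There are two possibilities.

- If some coordinate was truncated, the sum is at least $H^2\min_kv_k-12H$. This is nonnegative for large $d$ by Eq. (21).
- If none was truncated, then $\tilde u$ is a multiple of the current normalizer. Minimizing over the multiple shows that the sum is at least $-D^2\mathcal R(D)$.

Since $\Psi'(D)D^2\mathcal R(D)\le36$, Eq. (27) follows.

**Conclusion.** Let $n=\lfloor\Theta d/74\rfloor$. If $\tau\le n$, the sum of the variables $X$ up to time $\tau$ is at most $-\Theta$. The sum of their conditional means is at least $-\Theta/2$. So the associated martingale must reach $-\Theta/2$.

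Its variance at time $n$ is $O(d^{-1/2})$. By Doob's inequality, $\mathbb P(\tau\le n)=O(d^{-1/2})$. Since $\Theta\ge1/(C\sqrt m)$, this proves part (iii). ∎
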